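# Spurious Certainty in Quasi-Bayesian Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty estimates for instrumental variable (IV) regression should stay wide in directions that the instrument does not identify. We show that a Gaussian process quasi-posterior cannot do this while contracting at the optimal rate. With smoothness $b$ and ill-posedness $p$, any quasi-posterior whose squared distance to the identified set is $o(n^{-b/(b+2p+2)})$ collapses to a point, whereas the minimax rate is $n^{-b/(b+2p+1)}$. This holds for every weight matrix computed from the instruments, even with full knowledge of the data distribution. We determine the whole trade-off between contraction and remaining uncertainty, show that dual IV attains it, and locate the collapse at a confounded least squares fit. We then add one penalty to the randomized prior sampler. The resulting Gaussian law contracts at the minimax rate and converges to the prior conditioned on the identified set.

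## 1 Introduction

IV regression recovers a structural function $f_0$ from the restriction $\mathbb E(\mathbf y-f_0(\mathbf x)\mid \mathbf z)=0$. The data determine $f_0$ only up to the null space of the operator $E:f\mapsto\mathbb E(f(\mathbf x)\mid \mathbf z=\cdot)$. Whether that null space is trivial cannot be tested in general (Canay et al., 2013). A user therefore relies on the reported uncertainty to reveal what the instrument has failed to determine.

Wang et al. (2021) proposed a quasi-posterior for this problem, which combines a Gaussian process (GP) prior with the dual IV objective. Assuming identification, they proved that it contracts at the minimax rate and that its credible balls have the correct order. Beyond that assumption, their evidence consists of an identity for unconfounded data and simulations with weak instruments.

A Bayesian whose likelihood depends on $f$ only through $Ef$ never revises the conditional prior along $\ker E$ (Poirier, 1998). In this work we ask whether a quasi-posterior can behave in the same way, and at what cost. There is reason for doubt, because two-stage least squares is biased towards ordinary least squares when instruments are many (Bekker, 1994). One might expect a more economical first stage to remove the problem. We show that even the ideal instruments do not.

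1. **A trade-off for every first stage** (Theorem 1). If a quasi-posterior lies within $\epsilon_n$ of the identified set, its variance in each unidentified direction is $O_P(n\,\epsilon_n^{2(b+2p+2)/b})$.
2. **Sharpness** (Theorem 2). Dual IV attains this bound along the whole curve. Up to constants, its precision is that of the prior, plus that of the instrument, plus that of a number of unconfounded observations that were never made.
3. **A remedy** (Theorem 3, Proposition 4). A modified sampler escapes the trade-off, and gives valid intervals whatever the dependence between treatment and instrument.

| Procedure | Squared distance to the identified set | Variance along $\ker E$ |
|---|---|---|
| Dual IV, tuned as in Wang et al. | $n^{-b/(b+2p+1)}$ | $\asymp n^{-1/(b+2p+1)}$ |
| Best quasi-posterior that does not collapse | $n^{-b/(b+2p+2)}$ | $\asymp 1$ |
| Modified sampler | $n^{-b/(b+2p+1)}$ | tends to the prior variance |

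Section 2 fixes the setting, Section 3 establishes the trade-off, and Section 4 presents the sampler. Section 5 reviews related work and Section 6 concludes. All proofs are in the appendices.

## 2 Notations and Setup

### 2.1 Notations

We observe $n$ i.i.d. copies of $(\mathbf x,\mathbf y,\mathbf z)\sim P$, collected in $X,Y,Z$. We write $\mathbf u=\mathbf y-f_0(\mathbf x)$ and $U=Y-f_0(X)$. The population and empirical $L_2$ norms are $\|\cdot\|_2$ and $\|\cdot\|_n$. The Euclidean, operator and Hilbert–Schmidt norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{HS}$. Constants hidden in $\lesssim$ and $\asymp$ do not depend on $n$.

The prior is $\Pi=\mathcal{GP}(0,k)$, where $k(x,x')=\sum_j\lambda_j\varphi_j(x)\varphi_j(x')$ and $\{\varphi_j\}$ is an orthonormal basis of $L_2(P(dx))$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$. We write $\mathrm{Proj}_j$ for the projection onto the first $j$ basis functions, and $\mathrm{Proj}_{>j}=I-\mathrm{Proj}_j$.

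Each $\ell\in\mathcal H$ defines a functional $\ell(f)=\langle\ell,f\rangle_{\mathcal H}$. It extends termwise to prior draws, for which $\ell(f)\sim\mathcal N(0,\|\ell\|_{\mathcal H}^2)$. For a positive operator $G$ on $\mathcal H$, we put $\|h\|_G^2=\langle h,Gh\rangle_{\mathcal H}$. Three operators from $\mathcal H$ to $\mathbb R^n$ are used throughout:
$$Sh=h(X),\qquad \bar Sh=(Eh)(Z),\qquad V=S-\bar S .$$

### 2.2 Quasi-Posteriors

A *weight matrix* is a positive semidefinite $n\times n$ matrix $L$ that is a function of $Z$. It may also depend on $P$ and on auxiliary data independent of the sample, on which we condition. Its *quasi-posterior* is
$$\Pi_L(df)\propto\exp\left\{-\tfrac12(f(X)-Y)^\top L(f(X)-Y)\right\}\Pi(df).$$
This law is Gaussian. With $G=I+S^*LS$, its mean and variances are
$$\hat f=G^{-1}S^*LY,\qquad \mathrm{Var}_L\,\ell(f)=\langle \ell,G^{-1}\ell\rangle_{\mathcal H}. \tag{1}$$
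Dual IV uses the Gram matrix $K_{zz}$ of a kernel $k_z$ and takes
$$L=\lambda^{-1}K_{zz}(K_{zz}+n\nu I)^{-1}. \tag{2}$$
Our definition also covers series and Nyström first stages, kernels learned on a separate sample (Wang et al., 2022), and projections onto the ideal instruments $E\varphi_j$.

For a fixed $f$, the expected objective is
$$\mathbb E\left[(f(X)-Y)^\top L(f(X)-Y)\mid Z\right]=|L^{1/2}\bar S(f-f_0)|^2+\sum_iL_{ii}\,\mathrm{Var}(\mathbf y-f(\mathbf x)\mid z_i).$$
The last term is a least squares criterion, and it varies over the identified set. The question is how small its effect can be made.

## 3 Asymptotic Analysis

### 3.1 Assumptions in the Analysis

The first assumption normalizes the noise.

**Assumption 1.** $\mathbb E(\mathbf u\mid\mathbf z)=0$, $\mathbb E(\mathbf u^2\mid \mathbf z)\le1$ and $|\mathbf u|\le B$.

The second is the eigendecay and embedding condition of Wang et al., with a smaller embedding exponent. Matérn kernels on smooth bounded domains satisfy it for every $\theta>1/(b+1)$ when the density of $\mathbf x$ is bounded on both sides. We write $\|f\|_{\bar{\mathcal H}}^2=\sum_jj^b\langle f,\varphi_j\rangle_2^2$.

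**Assumption 2.** $\lambda_j\asymp j^{-(b+1)}$ with $b>1$, and $\sup_x\sum_j\lambda_j^\theta\varphi_j(x)^2<\infty$ for some $\theta<1/2$.

The third relaxes their link conditions, which correspond to $\mathcal A=\mathbb N$. Under it, $\ker E$ is spanned by $\{\varphi_j:j\notin\mathcal A\}$, and $\|\mathsf P(f-f_0)\|_2$ is the distance from $f$ to the identified set.

**Assumption 3.** There is a set $\mathcal A\subset\mathbb N$ of positive lower density such that, with $\mathsf P$ the projection onto the closed span of $\{\varphi_j:j\in\mathcal A\}$, for all $f$ and $j$,
$$j^{-2p}\|\mathsf P\,\mathrm{Proj}_jf\|_2^2\lesssim\|Ef\|_2^2\lesssim\sum_{i\in\mathcal A}i^{-2p}\langle f,\varphi_i\rangle_2^2 .$$

The fourth is an overlap condition. It makes $E$ Hilbert–Schmidt, so together with Assumption 3 it forces $p>1/2$.

**Assumption 4.** $P(dx,dz)$ has a density $\varrho$ with respect to $P(dx)P(dz)$, and $c_0\le\varrho\le1/c_0$ for some $c_0>0$.

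The last assumption concerns only the weights (2). It says that $k_z$ has the right smoothness. Let $\mathcal I$ be its RKHS and $C_z$ its covariance operator, with eigenvalues $\mu_i$.

**Assumption 5.** (i) $\mu_i\gtrsim i^{-(b+2p)}$, and $\sup_z\|(C_z+\nu)^{-1/2}k_z(z,\cdot)\|_{\mathcal I}^2\lesssim\nu^{-1/(b+2p)}$ for $\nu\in(0,1]$. (ii) $\|Ef\|_{\mathcal I}\lesssim\|f\|_{\bar{\mathcal H}}$.

**Example.** Let $\mathbf x,\mathbf z$ be uniform on the circle, and let $\{\varphi_j\}$ be the trigonometric basis with $\varphi_1=1$ and $1\in\mathcal A$. Take $p>1$ and
$$\varrho(x,z)=1+c\sum_{j\in\mathcal A\setminus\{1\}}j^{-p}\varphi_j(x)\varphi_j(z)$$
with $c>0$ small. If $k$ and $k_z$ have eigenvalues $j^{-b-1}$ and $j^{-b-2p}$ in this basis, Assumptions 2–5 hold. The set $\mathcal A$ may omit a single index. It may also omit all sines, in which case the instrument cannot distinguish $x$ from $-x$.

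### 3.2 A Trade-off for Every Weight Matrix

Call $w\in L_2(P(dx))$ *centered* if $\mathbb Ew(\mathbf x)=0$. Every element of $\ker E$ is centered.

**Theorem 1.** *Let Assumptions 2–4 hold, let $L=L_n$ be any sequence of weight matrices, and let $n^{-b/(b+2p+1)}\le\epsilon_n^2\to0$. Suppose that, with probability tending to one,*
$$\Pi_L\{\|\mathsf P(f-f_0)\|_2\le\epsilon_n\}\ge1/2 .$$
*Then for every centered $w$,*
$$\mathrm{Var}_L\langle w,f\rangle_2=O_P\big(n\,\epsilon_n^{2(b+2p+2)/b}\big). \tag{3}$$
*In particular, if $\epsilon_n^2=o(n^{-b/(b+2p+2)})$, then $\int\|(I-\mathsf P)(f-\hat f)\|_2^2\,\Pi_L(df)\to0$ in probability.*

The proof is in Appendix A. Contraction forces $L$ to carry substantial spectral mass beyond its leading eigenvalues. That mass then lets the quasi-likelihood treat the variation of $\mathbf x$ given $\mathbf z$ as if it were exogenous.

The theorem holds at each fixed distribution, with no worst case taken. The collapse also destroys coverage. For $j\notin\mathcal A$, all the functions $f_0+t\varphi_j$ satisfy the moment restriction under the same $P$. If $\mathrm{CI}_n$ is a central credible interval of fixed level for $\langle\varphi_j,f\rangle_2$, then
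$$\int_0^1\mathbb P\big(\langle\varphi_j,f_0\rangle_2+t\in \mathrm{CI}_n\big)\,dt\le\mathbb E\min\{1,\mathrm{length}(\mathrm{CI}_n)\}\to0 .$$

The proof uses only the covariance of $\Pi_L$. It therefore also applies to the GPIV posterior of Zhang et al. (2026), whose covariance is (1) with $L$ proportional to the square of (2).

### 3.3 Sharpness, and the Location of the Collapse

Fix integers $J\to\infty$ with $J\le n^{1/(b+2p+1)}$, and tune (2) by
$$N=J^{b+2p+1},\qquad \nu\asymp J^{-(b+2p)},\qquad\lambda\asymp n/N,\qquad s=J^{b+2p+2}/n. \tag{4}$$
The largest $J$ gives the tuning of Wang et al. Smaller values temper the quasi-likelihood.

**Theorem 2.** *Let Assumptions 1–5 hold, let $f_0\in\bar{\mathcal H}$, and let $L$ be given by (2) and (4).*

*(i) With probability tending to one, for all $h\in\mathcal H$,*
$$\|h\|_G^2\asymp\|h\|_{\mathcal H}^2+N\|Eh\|_2^2+s\|h\|_2^2. \tag{5}$$
*On this event, $\mathrm{Var}_L\langle w,f\rangle_2\asymp1/(1+s)$ for each fixed nonzero $w\in\ker E$.*

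*(ii) $\int\|\mathsf P(f-f_0)\|_2^2\,\Pi_L(df)=O_P(J^{-b})$.*

*(iii) Suppose $f_0\in\mathcal H$ and $s\to\infty$. There are probability weights $\pi_i$, depending only on $Z$ and with $\max_i\pi_i=O_P(1/n)$, such that for every $w\in\mathcal H\cap\ker E$,*
$$\sum_i\pi_i\int w(x)\big(y-\hat f(x)\big)\,P(dx,dy\mid z_i)\to0\quad\text{in probability.} \tag{6}$$

The proof is in Appendix B. When $\epsilon_n^2=J^{-b}$, the bound (3) is $1/s$. Parts (i) and (ii) thus show that (3) is sharp, up to an arbitrarily slowly growing factor, for all $\epsilon_n^2$ between $n^{-b/(b+2p+1)}$ and $n^{-b/(b+2p+2)}$. At the slow end $s\asymp1$, and there is no collapse.

The last term of (5) is the precision that $s$ unconfounded observations would supply. Equations (6) are the normal equations of a weighted least squares fit of $\mathbf y$ on $\mathbf x$ within the identified set.

For example, suppose $\ker E$ is finite dimensional and $\mathbb E(\mathbf u\mid\mathbf x,\mathbf z)=w_0(\mathbf x)$ with $w_0\in\ker E$. By Assumption 4, the weighted Gram matrix of $\{\varphi_j:j\notin\mathcal A\}$ in (6) is at least $c_0I$. Parts (i)–(iii) then show that $\Pi_L$ concentrates at the confounded regression function $f_0+w_0$.

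**Remark (weak instruments).** The variance bound behind Theorem 1 needs only $\|E\varphi_j\|_2\lesssim j^{-p}$. With the tuning of Wang et al., it gives $\mathrm{Var}_L\langle w,f\rangle_2=O_P(n^{-1/(b+2p+1)})$ for all centered $w$, under this condition and Assumptions 2, 4 and 5(i). This includes identified problems that are more ill-posed than anticipated, and the case where $\mathbf z$ is independent of $\mathbf x$. See the note after Lemma 6.

## 4 Escaping the Trade-off via a Stiffened Randomized Prior

By Theorem 1, a remedy cannot come from the weight matrix. We change the sampler instead. Draw an anchor $f_a\sim\Pi$ and $\xi\sim\mathcal N(0,I_n)$ independently, and for $\kappa\ge0$ set
$$f^*=f_a+\arg\min_{h\in\mathcal H}\Big\{\big|L^{1/2}(f_a(X)+h(X)-Y)-\xi\big|^2+\|h\|_{\mathcal H}^2+\kappa\|h\|_n^2\Big\}. \tag{7}$$
For $\kappa=0$ this is the randomized prior method (Osband et al., 2018; Wang et al., 2021), and $f^*\sim\Pi_L$. For every $\kappa$, the draw is Gaussian given the data and has the closed form
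$$f^*=f_a+k(\cdot,X)\big(I+(L+\tfrac\kappa nI)K_{xx}\big)^{-1}\big\{L(Y-f_a(X))+L^{1/2}\xi\big\},$$
where $K_{xx}$ is the Gram matrix of $k$. We write $\mathbb E^*$ for expectation over $(f_a,\xi)$.

The intuition is a separation of scales. At the optimal tuning, the spurious pull towards least squares has strength $s\asymp J$. The instrument pulls on each identified coordinate $j\le J$ with strength at least of order $J^{b+1}$. A penalty between the two overrides the former and yields to the latter. Since it is centered at the random anchor, it preserves the spread of the prior.

**Theorem 3.** *Let Assumptions 1–5 hold and $f_0\in\bar{\mathcal H}$. Take $J=\lfloor n^{1/(b+2p+1)}\rfloor$ and $\lambda=1$ in (4), and $\kappa=J^2\log^3n$. Then*
$$\mathbb E^*\|\mathsf P(f^*-f_0)\|_2^2=O_P\big(n^{-b/(b+2p+1)}\big),\qquad\mathbb E^*\|(I-\mathsf P)(f^*-f_a)\|_2^2=O_P(1/J).$$
*Hence the law of $f^*$ converges in probability, in 2-Wasserstein distance on $L_2$, to the law of $\mathsf Pf_0+(I-\mathsf P)f_a$. This is the prior conditioned on $Ef=Ef_0$.*

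The sampler does not use $\mathcal A$. Its uncertainty also remains meaningful when Assumptions 3–5 fail. Write $\mathrm{sd}(\ell)$ for the standard deviation of $\ell(f^*)$ given the data, and $z_{\alpha/2}$ for the upper normal quantile.

**Proposition 4.** *Let Assumptions 1 and 2 hold. Let $L$ be a weight matrix with $\|L\|\le1$ and $\max_iL_{ii}\le d/n$, where $d\ge1$. Suppose $d^2\log^2n/\kappa\to0$ and $d\kappa/n\to0$. Then the interval $\mathbb E^*\ell(f^*)\pm t\,\mathrm{sd}(\ell)$ covers $\ell(f_0)$ with probability at least $1-\alpha-o(1)$ in each of these cases:*

*(a) $\|f_0\|_{\mathcal H}\le r$ and $t=(r^2+z_{\alpha/2}^2)^{1/2}$;*

*(b) $f_0\sim\Pi$ independently of $(X,Z,U)$, and $t=(2\log(1/\alpha))^{1/2}$.*

*The $o(1)$ term is uniform over $\ell\in\mathcal H$, and over all $P$ satisfying the two assumptions with the same constants.*

Both results are proved in Appendix C. At level 95%, the multiplier in (b) is $2.45$. The tuning of Theorem 3 meets the conditions with $d\asymp J$ and probability tending to one, provided only that Assumption 5(i) holds and $b+2p>2$.

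## 5 Related Work

### 5.1 Quasi-Bayesian IV

Liao and Jiang (2011) proved that quasi-posteriors with sieve priors concentrate near the identified set. Kato (2013) and Wang et al. (2021) obtained minimax contraction under identification. Kankanala (2023, 2025) treats general conditional moment models with GP priors, and gives conditions under which optimally weighted credible sets have exact asymptotic coverage.

To our knowledge, none of these works describes the spread along $\ker E$. Our results do not contradict them. When $\mathcal A=\mathbb N$, the last term of (5) is dominated by the other two.

### 5.2 Many and Weak Instruments

The pull towards least squares is classical in parametric models (Bekker, 1994; Bound et al., 1995; Han and Phillips, 2006). Chamberlain and Imbens (1996) observed that a diffuse prior on many first-stage coefficients can give a misleadingly tight posterior. With a fixed number of moments, Andrews and Mikusheva (2022) justify quasi-Bayes rules under weak identification. Theorem 1 shows that in the nonparametric problem the pull cannot be avoided by any choice of instruments, and gives the exact rate at which it sets in.

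For nonparametric models, van der Laan et al. (2025) correct the corresponding bias of point estimators by jackknifing. Han et al. (2026) derive minimax rates along weak-instrument sequences. Smucler et al. (2025) show that Wald intervals for functionals are not uniformly valid.

### 5.3 Estimation without Identification

Regularized estimators can be made to converge to a minimum-norm solution (Florens et al., 2011; Bennett et al., 2023). Meunier et al. (2024) prove this for kernel IV with independent samples for the two stages. Theorem 2(iii) shows that the one-sample quasi-posterior mean selects a different point.

The penalty in (7) is the $L_2$ Tikhonov penalty of this literature. We center it at a prior draw, so that the selected solution is random and has the desired law.

## 6 Conclusion

A GP quasi-posterior must choose between the minimax rate and remaining uncertain about what is not identified. The second choice raises the denominator of the rate exponent from $b+2p+1$ to $b+2p+2$. A stiffer anchor in the randomized prior sampler achieves both goals.

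Theorem 1 concerns a fixed prior and weights computed from the instruments. It does not cover priors that change with $n$, or weights that depend on $f$ or on the same sample's $X$ and $Y$. Our tuning uses $b$ and $p$, and we have not studied finite-sample performance.

## Appendix A. Proof of Theorem 1

Let $\sigma_1(L)\ge\sigma_2(L)\ge\cdots$ be the eigenvalues of $L$, and let $t_m(L)=\sum_{i>m}\sigma_i(L)$. Put $v_i=k(x_i,\cdot)-\mathbb E[k(x_i,\cdot)\mid z_i]$, so that $(Vh)_i=\langle v_i,h\rangle_{\mathcal H}$. Given $Z$, the $v_i$ are independent, centered and bounded.

We use one elementary fact repeatedly. Let $(a_i,a_i')$ be independent pairs of centered Hilbert-valued variables, and let $M$ be a fixed symmetric matrix. Then
$$\mathbb E\Big\|\sum_{i,j}M_{ij}\,a_i\otimes a_j'-\sum_iM_{ii}\,\mathbb E\,a_i\otimes a_i'\Big\|_{HS}^2\le2\|M\|_{HS}^2\max_{i,j}\mathbb E\|a_i\|^2\|a_j'\|^2. \tag{8}$$
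This holds because the centered terms belonging to different sets $\{i,j\}$ are orthogonal.

**Lemma 5.** *There are constants $m_0,c_1>0$ such that the following holds for every weight matrix and all integers $m_0\le m\le n^{1/(b+2p+1)}$. Let $s_m=m^{b+2p+2}/n$, so that $s_m\le m$.*

*(a) For centered $w$ with $\|w\|_2=1$,*
$$\mathbb E\big[\mathbf 1\{t_{2m}(L)\ge s_m\}\,\mathrm{Var}_L\langle w,f\rangle_2\big]\lesssim1/s_m .$$

*(b) For $\beta\ge1$,*
$$\mathbb P\Big(t_{2m}(L)<s_m,\ \ \sup_g\Pi_L\big\{\|\mathsf P(f-g)\|_2^2\le c_1m^{-b}/\beta\big\}\ge\tfrac12\Big)\lesssim1/\beta .$$

**Proof of (a).** *(Step 1: reducing the weights.)* On the event $t_{2m}(L)\ge s_m$, we construct a weight matrix $L'\preceq L$ with
$$L'\bar S\varphi_j=0\ \ (j\le m),\qquad\operatorname{tr}L'=s_m,\qquad\|L'\|\le s_m/m. \tag{9}$$

Let $Q$ project onto the orthogonal complement of $\{L^{1/2}\bar S\varphi_j:j\le m\}$, and put $L_1=L^{1/2}QL^{1/2}\preceq L$. This matrix has the first property in (9). Since $L-L_1$ has rank at most $m$, we have $\sigma_i(L_1)\ge\sigma_{i+m}(L)$, and so $t_m(L_1)\ge s_m$.

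Obtain $L_2$ by capping the eigenvalues of $L_1$ at $s_m/m$. If $\sigma_m(L_1)\ge s_m/m$, the first $m$ capped eigenvalues sum to $s_m$. Otherwise no eigenvalue after the $m$th is changed. In both cases $\operatorname{tr}L_2\ge s_m$, and $L'=s_mL_2/\operatorname{tr}L_2$ satisfies (9).

*(Step 2: a variational bound.)* The functional $\langle w,\cdot\rangle_2$ is represented in $\mathcal H$ by $\ell=\int w(x)k(x,\cdot)P(dx)$. By (1) and $L'\preceq L$,
$$\mathrm{Var}_L\langle w,f\rangle_2\le\langle\ell,(I+S^*L'S)^{-1}\ell\rangle_{\mathcal H}=\min_{a\in\mathbb R^n}\big\{\|\ell-S^*L'^{1/2}a\|_{\mathcal H}^2+|a|^2\big\}.$$
Define the importance weights $\gamma_i=w(x_i)/\varrho(x_i,z_i)$. They satisfy
$$\mathbb E(\gamma_i\mid z_i)=0,\qquad\mathbb E(\gamma_i^2\mid z_i)\le1/c_0,\qquad\mathbb E(\gamma_iv_i\mid z_i)=\ell .$$
Taking $a=L'^{1/2}\gamma/s_m$ and splitting $S=\bar S+V$ gives
$$s_m^2\,\mathrm{Var}_L\langle w,f\rangle_2\le2\|\bar S^*L'\gamma\|_{\mathcal H}^2+2\|V^*L'\gamma-s_m\ell\|_{\mathcal H}^2+\gamma^\top L'\gamma .$$

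*(Step 3: the three terms.)* By (9), the conditional mean of $\|\bar S^*L'\gamma\|_{\mathcal H}^2$ given $Z$ is at most
$$c_0^{-1}\|L'\bar S\|_{HS}^2\le c_0^{-1}(s_m/m)^2\sum_{j>m}\lambda_j|\bar S\varphi_j|^2 .$$
Since $\mathbb E|\bar S\varphi_j|^2\lesssim nj^{-2p}$, the right side has mean $\lesssim s_m^2\,n\,m^{-b-2p-2}=s_m$.

Next, $V^*L'\gamma=\sum_{i,j}L'_{ij}\gamma_iv_j$ has conditional mean $s_m\ell$. By (8), its conditional variance is $\lesssim\|L'\|_{HS}^2\le s_m^2/m\le s_m$. Finally, $\mathbb E(\gamma^\top L'\gamma\mid Z)\le s_m/c_0$. Adding the three bounds proves (a). ∎

**Proof of (b).** As $\mathcal A$ has positive lower density, for large $m$ there is a set $\mathcal B\subset\mathcal A\cap(m,Cm]$ of size $5m$. Let $\Phi$ be the matrix with columns $\varphi_j(X)$, $j\in\mathcal B$.

Let $L_r$ be $L$ with its $3m$ leading eigenvalues set to zero. On the event $t_{2m}(L)<s_m$, we have $\operatorname{tr}L_r\le s_m$ and $\|L_r\|\le s_m/m$. Therefore
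$$\mathbb E(\operatorname{tr}\Phi^\top L_r\Phi\mid Z)\le\frac{s_m}m\sum_{j\in\mathcal B}|\bar S\varphi_j|^2+s_m\sup_x\sum_{j\in\mathcal B}\varphi_j(x)^2 .$$
The first term has mean $\lesssim s_mnm^{-2p}=m^{b+2}$. Since $k$ is bounded, the second is $\lesssim s_mm^{b+1}\le m^{b+2}$.

So outside an event of probability $O(1/\beta)$, the trace is at most $\beta m^{b+2}$. Then at most $m$ eigenvalues of $\Phi^\top L_r\Phi$ exceed $\beta m^{b+1}$. As $L-L_r$ has rank at most $3m$, at most $4m$ eigenvalues of $\Phi^\top L\Phi$ do.

Under $\Pi_L$, condition on the coefficients of $f$ outside $\mathcal B$. Those in $\mathcal B$ are then Gaussian with precision $\mathrm{diag}(\lambda_j^{-1})+\Phi^\top L\Phi$. This matrix has at least $m$ eigenvalues below $C'\beta m^{b+1}$.

A noncentral chi-square variable stochastically dominates a central one. Hence, for every $g$, $\|\mathsf P(f-g)\|_2^2$ dominates $\chi_m^2/(C'\beta m^{b+1})$. Since $\mathbb P(\chi^2_m\le m/2)\le8/m<1/2$ for $m>16$, the claim holds with $c_1=1/(2C')$. ∎

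**Proof of Theorem 1.** Fix a small $c>0$ and let $m=\lfloor c\,\epsilon_n^{-2/b}\rfloor$, so that $\epsilon_n^2\le c^bm^{-b}$. The contraction hypothesis and Lemma 5(b) with $\beta=c_1c^{-b}$ give
$$\limsup_n\mathbb P(t_{2m}(L)<s_m)\lesssim c^b .$$
On the complementary event, Lemma 5(a) bounds the variance by $O_P(1/s_m)=O_P(n\epsilon_n^{2(b+2p+2)/b})$. Since $c$ is arbitrary, (3) follows.

For the last claim, sum over $w=\varphi_j$ with $j\notin\mathcal A$. Each variance tends to zero in probability and is at most $\lambda_j$, which is summable. ∎

## Appendix B. Proof of Theorem 2

Throughout this appendix, $L$ is given by (2) and (4). Note that $1/\lambda\asymp N/n=s/J\le1$.

Define $C_x$ on $\mathcal H$ by $\langle g,C_xh\rangle_{\mathcal H}=\langle g,h\rangle_2$. Put $\Omega_t=I+tC_x$ and $\bar G=I+\bar S^*L\bar S$. Since $1+t\lambda_j\ge(t\lambda_j)^{1-\theta}$, Assumption 2 gives
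$$\sup_x\|\Omega_t^{-1/2}k(x,\cdot)\|_{\mathcal H}^2=\sup_x\sum_j\frac{\lambda_j\varphi_j(x)^2}{1+t\lambda_j}\lesssim t^{\theta-1}. \tag{10}$$
Splitting at index $J$ and using Assumption 3 gives
$$\|\mathsf Ph\|_2^2\lesssim J^{-b-1}\big(\|h\|_{\mathcal H}^2+N\|Eh\|_2^2\big). \tag{11}$$

### B.1 Technical Lemmas

**Lemma 6.** *There is an event $\mathcal E$, determined by $Z$ and with $\mathbb P(\mathcal E)\to1$, on which:*

*(i) $\|L\|\lesssim s/J$, $\max_iL_{ii}\lesssim s/n$ and $\sigma_{2m}(L)\gtrsim s/J$, where $m=\lfloor cJ\rfloor$ and $c>0$ is a small constant;*

*(ii) $\|h\|_{\bar G}^2\asymp\|h\|_{\mathcal H}^2+N\|Eh\|_2^2$ for all $h\in\mathcal H$.*

*Part (i) uses only Assumption 5(i).*

**Proof.** Let $\hat C_z$ be the empirical version of $C_z$. By Assumption 5(i), the operator $(C_z+\nu)^{-1/2}(\hat C_z-C_z)(C_z+\nu)^{-1/2}$ has mean squared Hilbert–Schmidt norm $\lesssim J^2/n\to0$. So the event
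$$\mathcal E=\big\{\tfrac12(C_z+\nu)\preceq\hat C_z+\nu\preceq\tfrac32(C_z+\nu)\big\}$$
has probability tending to one.

(i) Clearly $\|L\|\le1/\lambda$. On $\mathcal E$,
$$L_{ii}=(\lambda n)^{-1}\|(\hat C_z+\nu)^{-1/2}k_z(z_i,\cdot)\|_{\mathcal I}^2\lesssim J/(\lambda n).$$
If $c$ is small, then $\mu_{2m}\ge3\nu$. The corresponding eigenvalue of $\hat C_z$ is then at least $(\mu_{2m}-\nu)/2\ge\nu$, so $\sigma_{2m}(L)\ge1/(2\lambda)$.

(ii) Let $g=Eh=E\mathsf Ph$. By Assumptions 3 and 5(ii), for every $j$,
$$\|g\|_{\mathcal I}^2\lesssim\|\mathsf Ph\|_{\bar{\mathcal H}}^2\lesssim j^{b+2p}\|g\|_2^2+j^{-1}\|h\|_{\mathcal H}^2 .$$
Taking $j$ to be a small multiple of $J$ yields
$$\nu\|g\|_{\mathcal I}^2\le\tfrac16\|g\|_2^2+CN^{-1}\|h\|_{\mathcal H}^2. \tag{12}$$
Now $(\lambda/n)|L^{1/2}\bar Sh|^2=\langle g,\hat C_z^2(\hat C_z+\nu)^{-1}g\rangle_{\mathcal I}$. Since $t-\nu\le t^2/(t+\nu)\le t$, on $\mathcal E$ this quantity lies between $\frac12\|g\|_2^2-\frac32\nu\|g\|_{\mathcal I}^2$ and $\frac32\|g\|_2^2+\frac12\nu\|g\|_{\mathcal I}^2$. Combining this with (12) and $n/\lambda\asymp N$ proves (ii). ∎

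Part (i) gives $t_{2m'}(L)\ge s_{m'}$ for $m'=\lfloor c'J\rfloor$ with $c'$ small enough. Lemma 5(a) then proves the remark in Section 3.3.

**Lemma 7.** *Let $M\preceq L$ be a weight matrix. There is $\omega=o_P(1)$ such that, for all $g,h\in\mathcal H$,*
$$\Big|(Vg)^\top MVh-\sum_iM_{ii}\,\mathrm{Cov}(g(\mathbf x),h(\mathbf x)\mid z_i)\Big|\le\omega\,\|g\|_{\Omega_s}\|h\|_{\Omega_s}.$$

**Proof.** Apply (8), given $Z$, to $a_i=a_i'=\Omega_s^{-1/2}v_i$, and let $\omega$ be the Hilbert–Schmidt norm on its left side. On $\mathcal E$ we have $\|M\|_{HS}^2\le\|L\|\operatorname{tr}L\lesssim s^2/J$. By (10), $\mathbb E(\omega^2\mathbf 1_{\mathcal E})\lesssim s^{2\theta}/J\le J^{2\theta-1}\to0$. ∎

Taking $M=L$ and using $\varrho\le1/c_0$, we get with probability tending to one, for all $h$,
$$|L^{1/2}Vh|^2\lesssim s\|h\|_2^2+\omega\|h\|_{\mathcal H}^2. \tag{13}$$

The next lemma treats (7) for any $\kappa\ge0$. Let $\hat C_x=S^*S/n$ and
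$$\hat\Omega=I+\kappa\hat C_x,\qquad G_\kappa=\hat\Omega+S^*LS,\qquad\Gamma=G_\kappa^{-1}S^*L^{1/2},\qquad R=I-\Gamma L^{1/2}S=G_\kappa^{-1}\hat\Omega .$$
Solving (7) gives, with $g=f_a-f_0$,
$$f^*-f_0=g+\Gamma\{L^{1/2}(U-g(X))+\xi\}. \tag{14}$$

**Lemma 8.** *Let $g_1=\mathsf P\,\mathrm{Proj}_Jg$ and $g_2=g-g_1$. Then $\mathbb E^*\|g_1\|_{\mathcal H}^2\lesssim J$ and $\mathbb E^*\|\mathsf Pg_2\|_2^2\lesssim J^{-b}$. Moreover $f^*-f_0=g_2+q$, where $q\in\mathcal H$ satisfies*
$$\mathbb E^*\|q\|_{G_\kappa}^2\le2\,\mathbb E^*\|Rg_1\|_{G_\kappa}^2+O_P(J).$$

**Proof.** The first two bounds follow from $\mathbb E^*\langle g,\varphi_j\rangle_2^2=\lambda_j+\langle f_0,\varphi_j\rangle_2^2$ and $f_0\in\bar{\mathcal H}$. By (14),
$$q=Rg_1+\Gamma L^{1/2}(U-g_2(X))+\Gamma\xi .$$
We have $\|\Gamma a\|_{G_\kappa}\le|a|$ for all $a$. Also $\mathbb E(|L^{1/2}U|^2\mid Z)\le\operatorname{tr}L\lesssim s$ on $\mathcal E$.

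Assumption 3 gives $\mathbb E^*\|Eg_2\|_2^2\lesssim J^{-b-2p}$. Since $j^{-b}\lesssim\lambda_j^\theta$, Assumption 2 and Cauchy–Schwarz give $\sup_x\mathbb E^*g_2(x)^2\lesssim1$. Splitting $g_2(X)$ into its conditional mean given $Z$ and the remainder,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbb E^*|L^{1/2}g_2(X)|^2\big]\lesssim(s/J)\,n\,J^{-b-2p}+s\lesssim J. \tag{15}$$

Finally, $\mathbb E^*\|\Gamma\xi\|_{G_\kappa}^2$ is the trace of $L^{1/2}SG_\kappa^{-1}S^*L^{1/2}$. This matrix is bounded by $I$ and also by $L^{1/2}SS^*L^{1/2}$. Use the first bound on the span of $\{L^{1/2}S\varphi_j:j\le J\}$ and the second on its orthogonal complement. The trace is then at most $J+\mathbb E^*|L^{1/2}(\mathrm{Proj}_{>J}f_a)(X)|^2$, which is $O_P(J)$ by the calculation in (15). ∎

### B.2 Proof of the Theorem

We work on the intersection of the events above, and abbreviate $\bar A=L^{1/2}\bar S$.

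**Part (i).** The upper bound in (5) follows from Lemma 6(ii) and (13). Since $\bar S=S-V$, the same two facts give
$$N\|Eh\|_2^2\lesssim\|h\|_G^2+s\|h\|_2^2. \tag{16}$$
It remains to bound $s\|h\|_2^2$.

Take $m$ from Lemma 6, and define $Q$ and $L_1=L^{1/2}QL^{1/2}$ as in the proof of Lemma 5. Then $\operatorname{tr}L_1\ge t_m(L)\gtrsim s$. By Lemma 6(ii) and Assumption 3,
$$|Q\bar Ah|^2\le|\bar A\,\mathrm{Proj}_{>m}h|^2\lesssim(1+Nm^{-b-2p-1})\|h\|_{\mathcal H}^2\lesssim\|h\|_{\mathcal H}^2. \tag{17}$$
Hence $(Vh)^\top L_1Vh=|QL^{1/2}(S-\bar S)h|^2\lesssim\|h\|_G^2$.

On the other hand, Assumption 4 gives
$$\mathrm{Var}(h(\mathbf x)\mid z)\ge c_0\mathrm{Var}\,h(\mathbf x)\ge c_0(\|h\|_2^2-\|Eh\|_2^2).$$
Applying Lemma 7 with $M=L_1$, we obtain
$$s\|h\|_2^2\lesssim\|h\|_G^2+s\|Eh\|_2^2+\omega\, s\|h\|_2^2 .$$
Substitute (16) for the middle term. Since $s/N=J/n\to0$ and $\omega=o_P(1)$, the terms in $s\|h\|_2^2$ on the right can be absorbed. This gives $s\|h\|_2^2\lesssim\|h\|_G^2$, and (5) follows from (16).

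For the variance, note that $\mathrm{Var}_L\langle w,f\rangle_2=\sup_h\langle w,h\rangle_2^2/\|h\|_G^2$. By (5) this is $\lesssim1/(1+s)$. For the reverse bound, take $h=\varphi_j$ with $j\notin\mathcal A$ and $\langle w,\varphi_j\rangle_2\ne0$.

**Part (ii).** For $\kappa=0$ we have $f^*\sim\Pi_L$ and $\|Rg_1\|_G=\|G^{-1/2}g_1\|_{\mathcal H}\le\|g_1\|_{\mathcal H}$. Lemma 8 gives $\mathbb E^*\|q\|_G^2=O_P(J)$. By (5) and (11), $\mathbb E^*\|\mathsf Pq\|_2^2=O_P(J^{-b})$. Adding the bound for $\mathsf Pg_2$ finishes the proof.

**Part (iii).** *(Step 1: the weights.)* Let
$$M=L^{1/2}(I+\bar A\bar A^*)^{-1}L^{1/2}\preceq L,\qquad \pi_i=M_{ii}/\operatorname{tr}M .$$
By (17), $\bar A\bar A^*\preceq\bar A\,\mathrm{Proj}_m\bar A^*+CI$, and $Q$ projects onto the null space of the first term. Thus $M\succeq L_1/(1+C)$. It follows that $\operatorname{tr}M\gtrsim s$ and $\pi_i\lesssim1/n$.

*(Step 2: preliminary bounds.)* Let $e=\hat f-f_0$ and $\hat U=Y-S\hat f=U-Ve-\bar Se$. Since $\hat f$ minimizes $|L^{1/2}(Y-Sf)|^2+\|f\|_{\mathcal H}^2$, comparison with $f_0$ gives
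$$|L^{1/2}\hat U|^2+\|\hat f\|_{\mathcal H}^2=O_P(s).$$
Hence $\|e\|_G^2=O_P(s)$, and $\|e\|_{\Omega_s}^2=O_P(s)$ by (5).

Define $h_w=\bar S^*MVw=\bar G^{-1}\bar A^*L^{1/2}Vw$. Direct calculation gives
$$L(Vw-\bar Sh_w)=MVw,\qquad\|h_w\|_{\bar G}^2\le|L^{1/2}Vw|^2=O_P(s).$$
Since $\bar S\varphi_j=0$ for $j\notin\mathcal A$, we have $h_w=\mathsf Ph_w$. So (11), (13) and Lemma 6(ii) imply
$$|L^{1/2}Vh_w|^2\lesssim(sJ^{-b-1}+\omega)\|h_w\|_{\bar G}^2=o_P(s).$$

*(Step 3: the normal equations.)* Apply the first-order condition $\langle h,\hat f\rangle_{\mathcal H}=(Sh)^\top L\hat U$ to $h=w-h_w$, for which $Sh=Vw-\bar Sh_w-Vh_w$. Using $(Vw)^\top M\bar Se=\langle h_w,e\rangle_{\mathcal H}$ and rearranging,
$$(Vw)^\top M(U-Ve)=\langle w,\hat f\rangle_{\mathcal H}-\langle h_w,f_0\rangle_{\mathcal H}+(Vh_w)^\top L\hat U=O_P(\sqrt s)+o_P(s).$$
By (8),
$$(Vw)^\top MU=\sum_iM_{ii}\,\mathbb E(w(\mathbf x)\mathbf u\mid z_i)+O_P(s/\sqrt J).$$
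By Lemma 7, which is uniform in its arguments, and because $Ew=0$,
$$(Vw)^\top MVe=\sum_iM_{ii}\int w(x)e(x)\,P(dx\mid z_i)+o_P(s).$$
Subtracting and dividing by $\operatorname{tr}M$ gives (6). ∎

## Appendix C. Analysis of the Stiffened Sampler

Write $\Omega=\Omega_\kappa$, $\psi_i=\Omega^{-1/2}k(x_i,\cdot)$, $D=\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}$ and $\delta=\|D-I\|$. For $\kappa\ge1$, (10) gives $\|\psi_i\|_{\mathcal H}^2\lesssim\kappa^{-1/2}$. The operator $D-I$ is $\kappa$ times the centered average of the $\psi_i\otimes\psi_i$, so
$$\mathbb E\delta^2\le\mathbb E\|D-I\|_{HS}^2\lesssim\kappa/n. \tag{18}$$
In both proofs below $\kappa/n\to0$, so we may assume $\delta\le1/2$. Then $\|h\|_\Omega^2\le2\|h\|_{G_\kappa}^2$.

### C.1 Proof of Theorem 3

Here $N\asymp n$. Since $G_\kappa\succeq G$, (5) gives $\|h\|_{\mathcal H}^2+n\|Eh\|_2^2\lesssim\|h\|_{G_\kappa}^2$.

We bound the remaining term in Lemma 8. As $Rg_1=G_\kappa^{-1}\hat\Omega g_1$,
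$$\|Rg_1\|_{G_\kappa}=\sup_{\|h\|_{G_\kappa}\le1}\langle\hat\Omega g_1,h\rangle_{\mathcal H}\le\|g_1\|_{\mathcal H}+\kappa\sup_{\|h\|_{G_\kappa}\le1}\langle g_1,h\rangle_2+\sqrt2\,\delta\|g_1\|_\Omega .$$
Split $g_1$ into blocks $g_{1,l}$ with indices in $[2^l,2^{l+1})$. Each block lies in the range of $\mathsf P$, so Assumption 3 gives
$$|\langle g_1,h\rangle_2|\lesssim\Theta\|Eh\|_2,\qquad\Theta=\sum_{2^l\le J}2^{lp}\|g_{1,l}\|_2 .$$
Since $\mathbb E^*\|g_{1,l}\|_2^2\lesssim2^{-lb}$, Minkowski's inequality yields $\mathbb E^*\Theta^2\lesssim J^{(2p-b)_+}\log^2n$. Also $\mathbb E^*\|g_1\|_\Omega^2\lesssim\kappa$. With (18),
$$\mathbb E^*\|Rg_1\|_{G_\kappa}^2=O_P\Big(J+\frac{\kappa^2}nJ^{(2p-b)_+}\log^2n\Big)=O_P\big(J+J^{3-b-\min(b,2p)}\log^8n\big).$$
This is $O_P(J)$, because $b>1$ and $2p>1$.

Lemma 8 now gives $\mathbb E^*\|q\|_{G_\kappa}^2=O_P(J)$. The first claim follows from (11), as in Theorem 2(ii). For the second, note that $(I-\mathsf P)(f^*-f_a)=(I-\mathsf P)q$ and $\kappa\|q\|_2^2\le2\|q\|_{G_\kappa}^2$. ∎

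### C.2 Proof of Proposition 4

The definitions of $\Gamma$ and $R$, and identity (14), apply to any weight matrix. Fix $\ell\ne0$ and put $a=\Gamma^*\ell$. Then
$$\mathbb E^*\ell(f^*)-\ell(f_0)=-(R^*\ell)(f_0)+a^\top L^{1/2}U,\qquad\mathrm{sd}(\ell)^2=\|R^*\ell\|_{\mathcal H}^2+|a|^2 .$$
Since $\hat\Omega^2\succeq\hat\Omega$, we also have $\mathrm{sd}(\ell)^2\ge\langle\ell,G_\kappa^{-1}\ell\rangle_{\mathcal H}$. The vector $a$ depends on $X$ and is therefore correlated with $U$. We compare it with a vector that depends only on $Z$.

*(Step 1: the first-stage noise.)* Let $A=L^{1/2}S\Omega^{-1/2}$, $A_0=L^{1/2}\bar S\Omega^{-1/2}$ and $F=A-A_0$. With $l_i$ the $i$th column of $L^{1/2}$,
$$F=\sum_il_i\otimes(\psi_i-\mathbb E[\psi_i\mid z_i]).$$
Symmetrizing given $Z$ yields $\mathbb E\|F\|\le2\,\mathbb E\|\sum_i\varepsilon_i\,l_i\otimes\psi_i\|$, where the $\varepsilon_i$ are independent signs.

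We use Theorem 4.1.1 of Tropp (2015). For fixed $n\times n$ matrices $B_i$, it states that $\mathbb E\|\sum_i\varepsilon_iB_i\|\le\sqrt{2v\log(2n)}$, where $v=\max\{\|\sum_iB_iB_i^*\|,\|\sum_iB_i^*B_i\|\}$. Given the data, it applies on the span of the $\psi_i$, with
$$\sum_i\|\psi_i\|_{\mathcal H}^2\,l_il_i^\top\preceq C\kappa^{-1/2}L,\qquad\sum_iL_{ii}\,\psi_i\otimes\psi_i\preceq\frac d\kappa D .$$
Since $d\le\sqrt\kappa$ eventually, (18) gives $\mathbb E\|F\|\lesssim\kappa^{-1/4}\sqrt{\log n}$.

*(Step 2: perturbation.)* Let $W=D+A^*A=\Omega^{-1/2}G_\kappa\Omega^{-1/2}$, and set
$$T=W^{-1}A^*,\qquad T_0=(I+A_0^*A_0)^{-1}A_0^* .$$
Then $a=T^*\Omega^{-1/2}\ell$, while $a_0=T_0^*\Omega^{-1/2}\ell$ depends only on $Z$. From $T_0=A_0^*(I-A_0T_0)$ we obtain
$$W(T-T_0)=F^*(I-A_0T_0)-A^*FT_0-(D-I)T_0 .$$
We have $\|I-A_0T_0\|\le1$, $\|T_0\|\le1/2$, $\|W^{-1/2}\|\le\sqrt2$ and $\|W^{-1/2}A^*\|\le1$. Hence $\|W^{1/2}(T-T_0)\|\le2\|F\|+\delta$, and
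$$|a-a_0|\le(2\|F\|+\delta)\,\langle\ell,G_\kappa^{-1}\ell\rangle_{\mathcal H}^{1/2}\le(2\|F\|+\delta)\,\mathrm{sd}(\ell).$$

*(Step 3: coverage.)* Put $\zeta_0=(R^*\ell)(f_0)/\|R^*\ell\|_{\mathcal H}$ and $\zeta_1=a_0^\top L^{1/2}U/|a_0|$, with $\zeta_1=0$ if $a_0=0$. As $|\zeta_1|\le|L^{1/2}U|$,
$$|a^\top L^{1/2}U|\le|a||\zeta_1|+2|a-a_0||L^{1/2}U| .$$
By Cauchy–Schwarz,
$$\frac{|\mathbb E^*\ell(f^*)-\ell(f_0)|}{\mathrm{sd}(\ell)}\le\sqrt{\zeta_0^2+\zeta_1^2}+2(2\|F\|+\delta)\,|L^{1/2}U| .$$
Since $\mathbb E|L^{1/2}U|^2\le d$, the last term is $O_P(\kappa^{-1/4}\sqrt{d\log n}+\sqrt{d\kappa/n})=o_P(1)$. It does not depend on $\ell$.

Given $Z$, the variable $\zeta_1$ is a sum of independent centered terms with total variance at most $1$. Each term is bounded by $B\sqrt{L_{ii}}\le B\sqrt{d/n}\to0$. By Lindeberg's theorem, its conditional law is uniformly close, in bounded Lipschitz distance, to a centered normal law of variance at most $1$.

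In case (a), $|\zeta_0|\le r$, which gives the claim. In case (b), $\zeta_0$ is standard normal given $(X,Z,U)$. Every limit law of $\zeta_0^2+\zeta_1^2$ is then stochastically dominated by $\chi_2^2$, and $\mathbb P(\chi_2^2>t^2)=e^{-t^2/2}=\alpha$. ∎

## References

- Andrews, I. and Mikusheva, A. (2022). Optimal decision rules for weak GMM. *Econometrica* 90.
- Bekker, P. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62.
- Bennett, A., Kallus, N., Mao, X., Newey, W., Syrgkanis, V. and Uehara, M. (2023). Minimax instrumental variable regression and $L_2$ convergence guarantees without identification or closedness. arXiv:2302.05404.
- Bound, J., Jaeger, D. and Baker, R. (1995). Problems with instrumental variables estimation when the correlation between the instruments and the endogenous explanatory variable is weak. *JASA* 90.
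- Canay, I., Santos, A. and Shaikh, A. (2013). On the testability of identification in some nonparametric models with endogeneity. *Econometrica* 81.
- Chamberlain, G. and Imbens, G. (1996). Hierarchical Bayes models with many instrumental variables. NBER Technical Working Paper 204.
- Florens, J.-P., Johannes, J. and Van Bellegem, S. (2011). Identification and estimation by penalization in nonparametric instrumental regression. *Econometric Theory* 27.
- Han, C. and Phillips, P. (2006). GMM with many moment conditions. *Econometrica* 74.
- Han, S., Lane, S. and Sokullu, S. (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.
- Kankanala, S. (2023). On Gaussian process priors in conditional moment restriction models. arXiv:2311.00662.
- Kankanala, S. (2025). Generalized Bayes in conditional moment restriction models. arXiv:2510.01036.
- Kato, K. (2013). Quasi-Bayesian analysis of nonparametric instrumental variables models. *Annals of Statistics* 41.
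- Liao, Y. and Jiang, W. (2011). Posterior consistency of nonparametric conditional moment restricted models. *Annals of Statistics* 39.
- Meunier, D., Li, Z., Christensen, T. and Gretton, A. (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.
- Osband, I., Aslanides, J. and Cassirer, A. (2018). Randomized prior functions for deep reinforcement learning. *NeurIPS*.
- Poirier, D. (1998). Revising beliefs in nonidentified models. *Econometric Theory* 14.
- Smucler, E., Robins, J. and Rotnitzky, A. (2025). On the asymptotic validity of confidence sets for linear functionals of solutions to integral equations. arXiv:2502.16673.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning* 8.
- van der Laan, L., Kallus, N. and Bibaut, A. (2025). Nonparametric instrumental variable inference with many weak instruments. arXiv:2505.07729.
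- Wang, Z., Zhou, Y., Ren, T. and Zhu, J. (2021). Quasi-Bayesian dual instrumental variable regression. arXiv:2106.08750.
- Wang, Z., Zhou, Y. and Zhu, J. (2022). Fast instrument learning with faster rates. arXiv:2205.10772.
- Zhang, Y., Muandet, K., Sejdinovic, D., Fong, E. and Chau, S. L. (2026). Instrumental and proximal causal inference with Gaussian processes. arXiv:2603.02159.
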